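\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\NR}{\mathcal N_{\mathbb R}}
\newcommand{\T}{\mathsf T}
\newcommand{\be}{\mathbf e}
\newcommand{\bn}{\mathbf n}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Nim sums and real singular vector tuples]{Nim sums and typical numbers of real singular vector tuples of tensors}
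\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article studies how many real singular vector tuples, counted up to signs, a generic real $n_1\times\dots\times n_k$ tensor can have. Let $\nu$ be the number of integer tuples $(j_1,\dots,j_k)$ with $0\leq j_i<n_i$ and Nim sum zero. We prove: (i) in every format, a generic tensor has at least $\nu$ real singular vector tuples; (ii) if at most two of the $n_i$ exceed $9$, then a nonempty open set of tensors has exactly $\nu$; (iii) for arbitrary fixed $n_3,\dots,n_k$, the least typical number exceeds $\nu$ by an amount bounded independently of $n_1$ and $n_2$; and (iv) the typical numbers form an arithmetic progression with difference two. We also list the typical numbers of Z-eigenvectors. Whether $\nu$ is attained in every format is left open.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
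Singular vector tuples and Z-eigenvectors were introduced by Lim \cite{L-05} and Qi \cite{Q-05}. They describe the critical points of best rank one approximation problems, and they are what algorithms such as the higher order power method compute. Over the complex numbers, a generic tensor has a fixed number of them, found by Friedland and Ottaviani \cite{FO-14} and by Cartwright and Sturmfels \cite{CS-13}. Over the real numbers, Hu and Li \cite{HL-18} and Hu \cite{H-21} proved that the singular vector tuples of a generic tensor, and the Z-eigenvectors of a generic symmetric tensor, are nondegenerate. The real count is therefore finite and locally constant near a generic tensor. It need not be constant, and \cite[Section~4.3]{H-21} records the expectation that such counts take several typical values, as the real tensor rank does.

The first question is how many real singular vector tuples must exist. For a generic $n_1\times n_2$ matrix, the singular value decomposition gives the answer $\min\{n_1,n_2\}$. We know of no sharp counterpart for higher orders in the literature. Chang and Zhang \cite{CZ-09} studied the question by Lusternik--Schnirelmann theory, which needs no genericity but can only give bounds that are linear in $n_1+\dots+n_k$. Draisma and Horobe\c{t} \cite{DH-16} expressed the Gaussian average as a random matrix integral. More is known for symmetric tensors. Kozhasov \cite{K-18} proved that all the eigenvectors can be real, as conjectured in \cite{ASS-17}. Maccioni \cite{M-18} gave topological lower bounds in dimensions two and three, and found the possible counts for binary forms and for ternary cubics and quartics.

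Our answer involves the \textit{Nim sum} $\oplus$, that is, binary addition without carries. For a format $\bn=(n_1,\dots,n_k)$, let
\begin{equation}\label{eq:nu}
\nu(\bn):=\#\{(j_1,\dots,j_k)\in\mathbb Z^k\mid 0\leq j_i<n_i,\ j_1\oplus\dots\oplus j_k=0\}.
\end{equation}
This is the number of losing positions in the game of Nim with fewer than $n_i$ tokens in the $i$th heap \cite{B-01}. Counting up to signs, Theorems~\ref{thm:lower} and \ref{thm:sharp} say the following.
\begin{equation*}
\begin{array}{c}
\textbf{A generic real tensor has at least $\nu(\bn)$ real singular vector tuples,}\\
\textbf{and this is sharp if at most two of its dimensions exceed 9.}
\end{array}
\end{equation*}
The order $k$ is arbitrary, and $k=2$ gives $\min\{n_1,n_2\}$. For $2\times\dots\times2$ tensors the minimum is $2^{k-1}$, against $k!$ complex tuples. For $n\times n\times n$ tensors with $n=2,\dots,9$, the minima are
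\[
4,\quad 7,\quad 16,\quad 19,\quad 28,\quad 43,\quad 64,\quad 67.
\]
For arbitrary fixed $n_3,\dots,n_k$, the bound is sharp up to an additive constant (Theorem~\ref{thm:bounded}). We also show that every integer of the right parity between the least and the largest typical number is typical (Theorem~\ref{thm:gaps}). The same argument, with Kozhasov's theorem, gives all the typical numbers of Z-eigenvectors (Theorem~\ref{thm:z}).

The lower bound comes from Morse theory on a double cover of a product of projective spaces. The cohomology ring involved is the one in Hopf's theorem on nonsingular bilinear maps \cite{H-41}, and we pass from it to Nim sums by the polynomial method, as Eliahou and Kervaire do for sumsets \cite{EK-98}. The main work is to prove sharpness. We use normed multiplications, whose relevance to rank one approximation was shown by Li, Nakatsukasa, Soma and Uschmajew \cite{LNSU-18}. The particular ones that we need, with one factor of dimension at most $9$, are classical \cite{S-00}. The new point is that their critical points are governed by a single flag of linear subspaces (Proposition~\ref{prop:flag}). This lets us add one mode at a time to a tensor while keeping exact control of all its real singular vector tuples.

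Section~\ref{sec:pre} fixes notation and gives two elementary lemmas. Section~\ref{sec:singular} contains the lower bound and the constructions. The remaining typical numbers, and Z-eigenvectors, are treated in Section~\ref{sec:typical}. Section~\ref{sec:final} describes what is left open.

\section{Preliminaries}\label{sec:pre}
For an integer $n\geq0$, let $[n]:=\{0,\dots,n-1\}$. The standard basis vectors $\be_j$ of $\R^n$ are indexed by $[n]$, and $\R^J$ is the span of those with $j\in J$. The unit sphere of a Euclidean space $V$ is $\Sp(V)$. A property is \textit{generic} if it holds outside a proper algebraic subset. We use the basic facts on semialgebraic sets and their dimensions from \cite{BCR-98}.

A \textit{format} is a tuple $\bn=(n_1,\dots,n_k)$ of $k\geq2$ positive integers. We identify a tensor $\A\in\R^{n_1}\otimes\dots\otimes\R^{n_k}$ with the multilinear form $\A(\bx)=\ip{\A}{\bx_1\otimes\dots\otimes\bx_k}$.

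\begin{definition}[Singular Vector Tuples]\label{def:singular}
A singular vector tuple of $\A$ is a critical point $\bx$ of $\A$ on $\Sp:=\Sp(\R^{n_1})\times\dots\times\Sp(\R^{n_k})$. Equivalently, $\nabla_{\bx_i}\A(\bx)=\lambda\bx_i$ for all $i$, where $\lambda=\A(\bx)$. It is nondegenerate if the Riemannian Hessian at $\bx$ is nonsingular. We call $\A$ a Morse tensor if all its singular vector tuples are nondegenerate.
\end{definition}

All tuples are real from now on. The group $\{\pm1\}^k$ acts freely on them, and $\NR(\A)$ denotes the number of orbits.

\begin{definition}[Typical Numbers]\label{def:typical}
An integer $t$ is typical for $\bn$ if $\NR=t$ on a nonempty Euclidean open set of tensors of format $\bn$. The least typical number is denoted by $\mu(\bn)$.
\end{definition}

Morse tensors are dense \cite[Theorem~5.3]{HL-18}. By compactness and the implicit function theorem, they form an open set on which $\NR$ is locally constant. Hence $t$ is typical if and only if some Morse tensor has $\NR=t$.

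A smooth function on a compact manifold is \textit{Morse--Bott} if its critical set is a finite disjoint union of closed submanifolds whose tangent spaces are the kernels of the Hessian. The next lemma is standard.

\begin{lemma}[Morse--Bott Perturbation]\label{lem:bott}
Let $f$ be a Morse--Bott function on a compact manifold, with critical set $\Sigma$. Let $h$ be a smooth function such that $h|_\Sigma$ is Morse. For small $\epsilon>0$, the function $f+\epsilon h$ is Morse and has as many critical points as $h|_\Sigma$.
\end{lemma}
\begin{proof}
For small $\epsilon$, all critical points lie in a small tubular neighborhood of $\Sigma$. By the implicit function theorem, $f+\epsilon h$ has a unique critical point on each normal fiber. It is nondegenerate on the fiber, smooth in $\epsilon$ and the base point, and at distance $O(\epsilon)$ from $\Sigma$. Evaluating there gives a function $f|_\Sigma+\epsilon(h|_\Sigma+O(\epsilon))$ on $\Sigma$, with the error measured in $C^2$. Its (nondegenerate) critical points correspond to those of $f+\epsilon h$, and $f|_\Sigma$ is locally constant.
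\end{proof}

For integers $a,b,c\geq0$ and $\ell\geq1$, define
\[
r_{a,b}(c):=\#\{(i,j)\in[a]\times[b]\mid i\oplus j=c\},\qquad
m_\ell(a,b):=r_{a,b}(\ell-1)-r_{a,b}(\ell).
\]

\begin{lemma}[Nim Recursions]\label{lem:nim}
Let $q$ be a power of two with $a,b\leq q$. Then $m_\ell(a,b)=0$ for $\ell>q$, and
\begin{equation}\label{eq:nim-reflection}
m_q(a,b)=\max\{0,a+b-q\},\qquad m_\ell(a,b)=m_{q-\ell}(a,q-b)\quad\text{for }0<\ell<q.
\end{equation}
Moreover, for every nonempty tuple $\bn'$ of positive integers,
\begin{equation}\label{eq:nim-product}
\nu(b,a,\bn')=\sum_{\ell\geq1}m_\ell(a,b)\,\nu(\ell,\bn').
\end{equation}
\end{lemma}
\begin{proof}
The set $[q]$ is a group under $\oplus$, and $c\oplus(q-1)=q-1-c$ for $c\in[q]$. Thus $r_{a,b}(c)=0$ for $c\geq q$, and $r_{a,b}(q-1)=\max\{0,a+b-q\}$. For $i\in[a]$ and $c\in[q]$, exactly one of $i\oplus c<b$ and $i\oplus(q-1-c)<q-b$ holds. So $r_{a,b}(c)+r_{a,q-b}(q-1-c)=a$, which gives \eqref{eq:nim-reflection}. For \eqref{eq:nim-product}, group the tuples in \eqref{eq:nu} by the Nim sum $c$ of their first two entries, and use $r_{a,b}(c)=\sum_{\ell>c}m_\ell(a,b)$.
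\end{proof}

The rule \eqref{eq:nim-reflection} is familiar from tensor products of Jordan blocks in characteristic two \cite{R-79}. By induction on $a+b$, it shows that $m_\ell(a,b)\geq0$. Since $\sum_\ell\ell\,m_\ell(a,b)=ab$, induction on $k$ with \eqref{eq:nim-product} gives $\nu(\bn)\geq n_1\cdots n_k/q$ whenever all $n_i\leq q$. Any $k-1$ entries of a tuple in \eqref{eq:nu} determine the remaining one, so
\[
\frac{n_1\cdots n_k}{2\max_i n_i}<\nu(\bn)\leq\frac{n_1\cdots n_k}{\max_i n_i}.
\]
For example, inspecting the leading binary digit gives $\nu(n,n,n)=4^r+3s^2$ for $n=2^r+s$ with $0\leq s\leq2^r$.

\section{Singular Vector Tuples}\label{sec:singular}
\subsection{The Lower Bound}\label{sec:lower}
We begin with the result that holds in all formats.

\begin{theorem}[The Nim Bound]\label{thm:lower}
Every Morse tensor $\A$ of format $\bn$ satisfies $\NR(\A)\geq\nu(\bn)$. If equality holds and some $n_i\geq2$, then $\A$ has only one local maximizer on $\Sp$, up to an even number of sign changes.
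\end{theorem}
\begin{proof}
Let $P:=\Sp/\{\pm1\}^k$, a product of real projective spaces, and let $\tilde P$ be the quotient of $\Sp$ by the even sign changes. Then $\A$ descends to a Morse function on $\tilde P$ with $2\NR(\A)$ critical points. We have
\[
R:=H^*(P;\mathbb F_2)=\mathbb F_2[t_1,\dots,t_k]/(t_1^{n_1},\dots,t_k^{n_k}).
\]
The double cover $\tilde P\to P$ is the sphere bundle of the tensor product of the $k$ tautological line bundles, whose first Stiefel--Whitney class is $\sigma:=t_1+\dots+t_k$. By the Gysin sequence \cite[\S12]{MS-74}, $\dim H^*(\tilde P;\mathbb F_2)$ is the sum of the dimensions of the kernel and the cokernel of multiplication by $\sigma$ on $R$. These two dimensions are equal. The Morse inequalities \cite{M-63} therefore give
\begin{equation}\label{eq:morse}
\NR(\A)\geq\dim R/\sigma R.
\end{equation}

Let $\mathbb F$ be a field with $q=2^r\geq\max_i n_i$ elements. Choose a bijection $\theta:[q]\to\mathbb F$ with $\theta(i\oplus j)=\theta(i)+\theta(j)$, and put $p_i:=\prod_{j\in[n_i]}(t_i-\theta(j))$. In $\mathbb F[t]:=\mathbb F[t_1,\dots,t_k]$, consider the ideals
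\[
I:=(t_1^{n_1},\dots,t_k^{n_k},\sigma),\qquad J:=(p_1,\dots,p_k,\sigma).
\]
The quotient by $(p_1,\dots,p_k)$ is the algebra of functions on the grid $\prod_i\theta([n_i])$, on which $\sigma$ has exactly $\nu(\bn)$ zeros. Hence $\dim\mathbb F[t]/J=\nu(\bn)$. Each homogeneous element of $I$ agrees with an element of $J$ up to terms of lower degree. By induction on the degree, monomials spanning $\mathbb F[t]/I$ also span $\mathbb F[t]/J$. Thus $\dim R/\sigma R=\dim\mathbb F[t]/I\geq\nu(\bn)$.

If $\NR(\A)=\nu(\bn)$, then \eqref{eq:morse} is an equality. The number of critical points of each index on $\tilde P$ then equals the corresponding mod $2$ Betti number. If some $n_i\geq2$, then $\sigma\neq0$, so $\tilde P$ is connected and its top Betti number is one.
\end{proof}

\subsection{Normed Multiplications}\label{sec:normed}
Let $X,Y,U$ be Euclidean spaces. A bilinear map $X\times Y\to U$, written $(\bx,\by)\mapsto\bx\by$, is \textit{normed} if $\|\bx\by\|=\|\bx\|\|\by\|$. Polarization gives
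\begin{equation}\label{eq:polar}
\ip{\bx\by}{\bx'\by'}+\ip{\bx'\by}{\bx\by'}=2\ip{\bx}{\bx'}\ip{\by}{\by'}.
\end{equation}
For $\bu,\xi\in U$ with $\bu\neq\mathbf0$, define
\[
\Phi_{X,Y}(\bu,\xi):=\{(\bx,\by)\in X\times Y\mid \bx\by=\bu,\ \xi\perp\bx Y,\ \xi\perp X\by\}.
\]
These are the factorizations of $\bu$ at which $\xi$ is orthogonal to the image of the derivative of the multiplication. Let $\kappa_{X,Y}(\bu,\xi)$ be the dimension of this set, with $\kappa:=0$ if it is empty. A nonempty $\Phi$ contains a curve $(t\bx,\by/t)$, so $\kappa>0$ exactly when $\Phi$ is nonempty.

\begin{lemma}[Linearity and Reflection]\label{lem:reflection}
Let $X\times\hat Y\to U$ be normed, with $\dim\hat Y=\dim U$, and write $L_\bx\by:=\bx\by$. Let $Y\subseteq\hat Y$ be a subspace with orthogonal complement $Y^\perp$, and let $\bu\neq\mathbf0$.
\begin{enumerate}
\item The set
\begin{equation}\label{eq:K}
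K_Y(\bu,\xi):=\{\bx\in X\mid L_\bx^\T\bu\in Y,\ L_\bx^\T\xi\in Y^\perp,\ \xi\perp X(L_\bx^\T\bu)\}
\end{equation}
is a linear subspace, and $\bx\mapsto(\bx,L_\bx^{-1}\bu)$ maps $K_Y(\bu,\xi)\setminus\{\mathbf0\}$ bijectively onto $\Phi_{X,Y}(\bu,\xi)$. In particular, $\kappa_{X,Y}(\bu,\xi)=\dim K_Y(\bu,\xi)$.
\item If also $\xi\neq\mathbf0$, then $\kappa_{X,Y}(\bu,\xi)=\kappa_{X,Y^\perp}(\xi,\bu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The conditions in \eqref{eq:K} are linear in $\bx$, and $L_\bx^{-1}=\|\bx\|^{-2}L_\bx^\T$ for $\bx\neq\mathbf0$. This proves (1).

For (2), we show that $K_Y(\bu,\xi)=K_{Y^\perp}(\xi,\bu)$. Let $\bx$ be a unit vector, and write $\bu=\bx\by$ and $\xi=\bx\eta$ with $\by,\eta\in\hat Y$. For both spaces, the first two conditions say that $\by\in Y$ and $\eta\in Y^\perp$. When they hold, \eqref{eq:polar} gives $\ip{\bu}{\bx'\eta}+\ip{\bx'\by}{\xi}=0$ for all $\bx'\in X$. So the third conditions are equivalent as well.
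\end{proof}

We will match this reflection with \eqref{eq:nim-reflection}. Recall the Cayley--Dickson algebras $\mathbb A_0=\R$ and $\mathbb A_{r+1}=\mathbb A_r\times\mathbb A_r$, with
\[
\overline{(p_1,p_2)}=(\bar p_1,-p_2),\qquad (p_1,p_2)(s_1,s_2)=(p_1s_1-\bar s_2p_2,\ s_2p_1+p_2\bar s_1).
\]
By induction, the standard basis of $\mathbb A_r=\R^{2^r}$ satisfies $\be_i\be_j=\pm\be_{i\oplus j}$. The algebra $\mathbb A_3$ is that of the octonions. Its multiplication is normed, the adjoint of left or right multiplication by $p$ is the same multiplication by $\bar p$, and its associators are orthogonal to $\R$ \cite[Chapter~6]{H-90}. Expanding the norm in $\mathbb A_4$ therefore gives
\begin{equation}\label{eq:defect}
\|(p_1,p_2)(s_1,s_2)\|^2-\|(p_1,p_2)\|^2\|(s_1,s_2)\|^2=2\ip{(s_2p_1)s_1-s_2(p_1s_1)}{p_2}.
\end{equation}
The right side vanishes if $p_2$ is real, or if one of $p_1,s_1,s_2$ is zero.

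Fix a power of two $Q\geq16$. Let $U:=\R^Q=\mathbb A_4^{Q/16}$, with $\mathbb A_4$ acting by left multiplication on each summand. Then
\begin{equation}\label{eq:table}
\be_i\be_j=\pm\be_{i\oplus j}\quad\text{for all }i\in[16],\ j\in[Q].
\end{equation}
Call a set $\{8h,\dots,8h+7\}$ an \textit{octave}. By \eqref{eq:defect}, this multiplication is normed
\begin{enumerate}
\item[(N1)] on $\R^I\times U$, if $I\subseteq[16]$ is contained in $[9]$ or in an octave;
\item[(N2)] on $\mathbb A_4\times\R^J$, if $J\subseteq[Q]$ is contained in an octave.
\end{enumerate}
Let $F_\ell:=\R^{[\ell]}\subseteq U$ and $C_\ell:=F_\ell\times F_\ell^\perp\subseteq U\times U$.

\begin{proposition}[The Flag Property]\label{prop:flag}
Let $a\leq9$ and $b\leq Q$, and put $X=\R^{[a]}\subseteq\mathbb A_4$ and $Y=F_b$.
\begin{enumerate}
\item[(A)] If $\kappa_{X,Y}(\bu,\xi)>0$, then $(\bu,\xi)\in C_\ell$ for some $\ell\in\{1,\dots,Q\}$.
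\item[(B)] For each $\ell\in\{1,\dots,Q\}$, we have $\kappa_{X,Y}=m_\ell(a,b)$ at a generic point of $C_\ell$.
\end{enumerate}
\end{proposition}
\begin{proof}
We prove a version with shifted indices. Let $\alpha\in[16]$, $\beta\in[Q]$ and $\gamma:=\alpha\oplus\beta$, and assume that $\alpha\oplus[a]$ is contained in $[9]$ or in an octave. We claim that (A) and (B) hold for
\[
X=\R^{\alpha\oplus[a]},\qquad Y=\R^{\beta\oplus[b]},\qquad F_\ell=\R^{\gamma\oplus[\ell]}.
\]
We use induction on $a+b$. If $ab=0$, then $\kappa$ and all the $m_\ell$ vanish. Otherwise, let $q$ be the least power of two with $q\geq\max\{a,b\}$.

By \eqref{eq:table}, $XY\subseteq F_q$. So $\kappa(\bu,\xi)$ vanishes unless $\bu\in F_q$, and it depends on $\xi$ only through its projection to $F_q$. Also, $m_\ell(a,b)=0$ for $\ell>q$. The claim is therefore equivalent to the one in which $U$ is replaced by $F_q$ and $\ell$ is restricted to $\ell\leq q$. This equivalence is valid for any power of two between $\max\{a,b\}$ and $Q$. We work inside $F_q$ from now on.

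Suppose first that $a\leq b$. Put $\hat Y:=\R^{\beta\oplus[q]}$. By (N1), Lemma~\ref{lem:reflection} applies to $X\times\hat Y\to F_q$, and
\[
Y^\perp=\R^{\beta'\oplus[q-b]}\quad\text{with }\beta':=\beta\oplus(q-1).
\]
Since $q-b<b$, the induction hypothesis applies to $(X,Y^\perp)$. The flag of this pair is $F'_\ell=\R^{\gamma\oplus(q-1)\oplus[\ell]}$. For $\ell\leq q$, this is the orthogonal complement of $F_{q-\ell}$ in $F_q$. In particular $F'_q=F_q$, so the hypothesis may be used inside $F_q$. For $0<\ell<q$, the exchange $(\bu,\xi)\mapsto(\xi,\bu)$ maps $C_\ell$ onto the space $C'_{q-\ell}$ of the new flag.

If $\xi\neq\mathbf0$ and $\kappa_{X,Y}(\bu,\xi)>0$, then Lemma~\ref{lem:reflection}(2) gives $(\xi,\bu)\in C'_{\ell'}$ for some $\ell'\geq1$, and $\ell'<q$ because $\bu\neq\mathbf0$. Hence $(\bu,\xi)\in C_{q-\ell'}$. If $\xi=\mathbf0$, then $(\bu,\xi)\in C_q$. This proves (A).

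For $0<\ell<q$, the same lemma shows that the generic value of $\kappa_{X,Y}$ on $C_\ell$ is $m_{q-\ell}(a,q-b)$, which equals $m_\ell(a,b)$ by \eqref{eq:nim-reflection}. On $C_q$ we have $\xi=\mathbf0$, and $K_Y(\bu,\mathbf0)$ is the kernel of
\[
X\to\hat Y/Y,\qquad \bx\mapsto L_\bx^\T\bu+Y.
\]
This map has rank at most $\min\{a,q-b\}$. For $\bu=\be_{\gamma\oplus(q-1)}$, it sends $\be_{\alpha\oplus i}$ to the class of $\pm\be_{\beta'\oplus i}$, so this rank is attained. The generic kernel thus has dimension $\max\{0,a+b-q\}=m_q(a,b)$. This proves (B).

Suppose next that $b<a$. Then $b\leq8$, so $\beta\oplus[b]$ is contained in an octave. Also $q\leq16$, so $\hat X:=\R^{\alpha\oplus[q]}\subseteq\mathbb A_4$. By (N2), the multiplication $\hat X\times Y\to F_q$ is normed. The complement of $X$ in $\hat X$ has the index set $\alpha\oplus(q-1)\oplus[q-a]$, which is contained in an octave because $q-a<8$. As $q-a<a$, the induction hypothesis applies to $(X^\perp,Y)$. The definitions of $\kappa$ and $m_\ell$ are symmetric in the two factors, so the preceding argument applies with their roles exchanged.
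\end{proof}

\subsection{Tensors Attaining the Bound}\label{sec:sharp}
We return to the unshifted flag $F_\ell=\R^{[\ell]}$, and write $\pi_\ell$ for the orthogonal projection onto $F_\ell$. Let $\G$ be a tensor of format $(Q,\bn')$, and let $\G_\ell$ be its restriction to $F_\ell$ in the first argument. We call $\G$ \textit{flag minimal} if, for each $\ell\in\{1,\dots,Q\}$, the tensor $\G_\ell$ is Morse and $\NR(\G_\ell)=\nu(\ell,\bn')$. This is an open condition.

\begin{proposition}[Adding a Mode]\label{prop:add}
If there is a flag minimal tensor of format $(Q,\bn')$ and $1\leq a\leq9$, then there is one of format $(Q,a,\bn')$.
\end{proposition}
\begin{proof}
Let $\G$ be flag minimal of format $(Q,\bn')$, and let $p$ be its order. Put $X=\R^{[a]}$, and let $\mathbb T$ be the product of the spheres belonging to $\bn'$. We will perturb the tensor
\[
\B(\by,\bx,\bw):=\G(\bx\by,\bw),\qquad \by\in U,\ \bx\in X.
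\]
Write $K_b$ for the space \eqref{eq:K} with $Y=F_b$ and $\hat Y=U$.

\smallskip
\noindent\textit{Step 1: general position.}
The space $K_b(\bu,\xi)$ is the kernel of a matrix whose entries are polynomials in $(\bu,\xi)$. By Proposition~\ref{prop:flag}(B), its least dimension on $C_\ell$ is $m_\ell(a,b)$. Let $C_\ell^\circ$ consist of the points of $C_\ell$ with $\bu\neq\mathbf0$ that lie in no other $C_{\ell'}$ and satisfy $\dim K_b=m_\ell(a,b)$ for all $b\in\{1,\dots,Q\}$. This is a nonempty Zariski open subset of $C_\ell$, invariant under nonzero scalings of $\bu$.

Write $\G(\bu,\bw)=\ip{\bu}{\Gamma(\bw)}$. On $\Sp(U)\times\mathbb T$, define
\[
\lambda:=\G(\bu,\bw),\qquad \xi:=\Gamma(\bw)-\lambda\bu,
\]
and let $g\in T_\bw\mathbb T$ be the Riemannian gradient of $\G(\bu,\cdot)$ at $\bw$. The Riemannian gradient of $\G_\ell$ is $(\pi_\ell\xi,g)$. So $(\bu,\bw)$ is a singular vector tuple of $\G_\ell$ exactly when $(\bu,\xi)\in C_\ell$ and $g=0$.

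For fixed $(\bu,\bw)$, the linear map $\G\mapsto(\lambda,\xi,g)\in\R\times\bu^\perp\times T_\bw\mathbb T$ is onto, since in adapted orthonormal bases its coordinates are distinct entries of $\G$. Consequently, the triples $(\G,\bu,\bw)$ for which $(\bu,\bw)$ is a singular vector tuple of $\G_\ell$ form a semialgebraic set of the same dimension as the tensor space. Those with $\lambda=0$ or $(\bu,\xi)\notin C_\ell^\circ$ form a subset of smaller dimension. After a small perturbation of $\G$, we may therefore assume that
\begin{equation}\label{eq:general}
\lambda\neq0\ \text{ and }\ (\bu,\xi)\in C_\ell^\circ\quad\text{at every singular vector tuple of every }\G_\ell.
\end{equation}

\smallskip
\noindent\textit{Step 2: the critical set.}
Fix $b\in\{1,\dots,Q\}$. For $(\by,\bx,\bw)\in\Sp(F_b)\times\Sp(X)\times\mathbb T$, the vector $\bu:=\bx\by$ has norm one, and we evaluate $\lambda,\xi,g$ at $(\bu,\bw)$. Let $R_\by:X\to U$ be the map $\bx'\mapsto\bx'\by$. Since $L_\bx^\T\bu=\by$ and $R_\by^\T\bu=\bx$, the Riemannian gradient of $\B_b$ is
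\begin{equation}\label{eq:gradient}
\big(\pi_bL_\bx^\T\xi,\ R_\by^\T\xi,\ g\big).
\end{equation}
It vanishes exactly when $(\bx,\by)\in\Phi_{X,F_b}(\bu,\xi)$ and $g=0$. In that case, Proposition~\ref{prop:flag}(A) shows that $(\bu,\bw)$ is a singular vector tuple of some $\G_\ell$, and $\ell$ is unique by \eqref{eq:general}. By Lemma~\ref{lem:reflection}(1), the critical set of $\B_b$ is thus the disjoint union of the sets
\begin{equation}\label{eq:spheres}
\Sigma(\bu,\bw):=\{(L_\bx^\T\bu,\bx,\bw)\mid\bx\in\Sp(K_b(\bu,\xi))\},
\end{equation}
taken over all $\ell$ and all singular vector tuples $(\bu,\bw)$ of $\G_\ell$. Each is a sphere of dimension $m_\ell(a,b)-1$, and is empty if $m_\ell(a,b)=0$.

\smallskip
\noindent\textit{Step 3: $\B_b$ is Morse--Bott.}
The argument is the linear algebra behind clean phase functions \cite{DG-75}. Fix a point $(\by,\bx,\bw)$ of \eqref{eq:spheres}. Let $W$ be the space of all $(\dot\bx,\dot\by,\dot\xi)\in X\times F_b\times U$ that satisfy the linearization of $\xi\perp X\by$ and $\xi\perp\bx F_b$, namely
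\begin{equation}\label{eq:linearized}
\ip{\bx'\dot\by}{\xi}+\ip{\bx'\by}{\dot\xi}=0,\qquad
\ip{\dot\bx\by'}{\xi}+\ip{\bx\by'}{\dot\xi}=0
\qquad\text{for all }\bx'\in X,\ \by'\in F_b.
\end{equation}
For each element of $W$, put $\dot\bu:=\dot\bx\by+\bx\dot\by$. For two elements, labeled $1$ and $2$, equations \eqref{eq:linearized} give
\begin{equation}\label{eq:isotropic}
\ip{\dot\bu_2}{\dot\xi_1}=-\ip{\dot\bx_2\dot\by_1}{\xi}-\ip{\dot\bx_1\dot\by_2}{\xi}=\ip{\dot\bu_1}{\dot\xi_2}.
\end{equation}
The spaces $K_b$ form a vector bundle over $C_\ell^\circ$. Hence $(\bx,\by)$ extends to a smooth choice of a point of $\Phi_{X,F_b}$ over a neighborhood of $(\bu,\xi)$ in $C_\ell$. Differentiating this choice shows that every vector of $C_\ell=F_\ell\times F_\ell^\perp$ occurs as $(\dot\bu_2,\dot\xi_2)$. Substituting all these vectors in \eqref{eq:isotropic}, we obtain
\begin{equation}\label{eq:tangent}
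\dot\bu\in F_\ell\quad\text{and}\quad\dot\xi\perp F_\ell\qquad\text{for every element of }W.
\end{equation}

Now let the tangent vector $(\dot\by,\dot\bx,\dot\bw)$ lie in the kernel of the Hessian of $\B_b$, and let $\dot\bu,\dot\xi,\dot g$ be the derivatives of $\bu,\xi,g$ along it. Differentiating \eqref{eq:gradient} gives $(\dot\bx,\dot\by,\dot\xi)\in W$ and $\dot g=0$. By \eqref{eq:tangent}, the vector $(\dot\bu,\dot\bw)$ is tangent to $\Sp(F_\ell)\times\mathbb T$, and $(\pi_\ell\dot\xi,\dot g)=0$. So it lies in the kernel of the Hessian of $\G_\ell$. As $\G_\ell$ is Morse, $\dot\bu$ and $\dot\bw$ vanish, and hence so does $\dot\xi$.

Since $\dot\bx\perp\bx$, identity \eqref{eq:polar} gives $L_\bx^\T L_{\dot\bx}=-L_{\dot\bx}^\T L_\bx$. From $\dot\bu=\mathbf0$ we get
\[
\dot\by=-L_\bx^\T L_{\dot\bx}\by=L_{\dot\bx}^\T\bu.
\]
Thus $L_{\dot\bx}^\T\bu\in F_b$. The other two conditions in \eqref{eq:K} for $\dot\bx$ are \eqref{eq:linearized} with $\dot\xi=\mathbf0$. Therefore $\dot\bx\in K_b(\bu,\xi)$, and $(\dot\by,\dot\bx,\dot\bw)$ is tangent to $\Sigma(\bu,\bw)$. Conversely, vectors tangent to a manifold of critical points always lie in the kernel.

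\smallskip
\noindent\textit{Step 4: perturbation.}
Only finitely many subspaces $K_b(\bu,\xi)\subseteq X$ occur in \eqref{eq:spheres}, even as $b$ varies. Choose a symmetric operator $D$ on $X$ whose quadratic form has distinct eigenvalues on each of them; a generic $D$ will do. Let $\mathcal H(\by,\bx,\bw):=\B(\by,D\bx,\bw)$. On $\Sigma(\bu,\bw)$ we have $\nabla_\bx\B=\lambda\bx$, and so $\mathcal H=\lambda\ip{D\bx}{\bx}$. As $\lambda$ is a nonzero constant there, this is a Morse function with $2m_\ell(a,b)$ critical points.

By Lemma~\ref{lem:bott} and \eqref{eq:nim-product}, for small $\epsilon>0$ and every $b$, the tensor $(\B+\epsilon\mathcal H)_b$ is Morse, and the number of its critical points is
\[
\sum_\ell 2m_\ell(a,b)\cdot2^p\nu(\ell,\bn')=2^{p+1}\nu(b,a,\bn').
\]
Its order is $p+1$, so $\B+\epsilon\mathcal H$ is flag minimal.
\end{proof}

We can now prove the main result.

\begin{theorem}[The Least Typical Number]\label{thm:sharp}
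If at most two of $n_1,\dots,n_k$ exceed $9$, then $\mu(\bn)=\nu(\bn)$.
\end{theorem}
\begin{proof}
Both sides are symmetric in the $n_i$, so we may assume that $n_3,\dots,n_k\leq9$. Take a power of two $Q\geq\max\{16,n_1\}$.

For a generic $Q\times n_2$ matrix and each $\ell$, the submatrix formed by the first $\ell$ rows has $\min\{\ell,n_2\}=\nu(\ell,n_2)$ distinct positive singular values $s_j$. Up to signs, its singular pairs correspond bijectively to them. At the $j$th pair, the eigenvalues of the Hessian are, up to sign, among $s_j$ and $s_j\pm s_i$ with $i\neq j$. So the matrix is flag minimal.

Apply Proposition~\ref{prop:add} with $a=n_3,\dots,n_k$ in turn, and restrict the first argument to $F_{n_1}$. After reordering the modes, we obtain a Morse tensor of format $\bn$ with $\NR=\nu(\bn)$. Theorem~\ref{thm:lower} completes the proof.
\end{proof}

\subsection{Arbitrary Formats}\label{sec:arbitrary}
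For $N=2^{4c+d}$ with $0\leq d\leq3$, let $\rho(N):=8c+2^d\leq N$. The Hurwitz--Radon theorem says that a normed multiplication $\R^a\times\R^N\to\R^N$ exists if and only if $a\leq\rho(N)$ \cite{S-00}. It lets us drop the restriction to $9$ at the cost of a bounded error.

\begin{theorem}[Bounded Excess]\label{thm:bounded}
Let $k\geq3$, fix $n_3,\dots,n_k$, and let $N$ be a power of two with $\rho(N)\geq\max\{n_3,\dots,n_k\}$. Put $\delta(n_1,n_2):=\mu(\bn)-\nu(\bn)\geq0$.
\begin{enumerate}
\item If $n_1\leq N'\leq n_2$ for some multiple $N'$ of $N$, then $\delta(n_1,n_2)=0$.
\item For all $n_1,n_2$, we have $\delta(n_1+N,n_2+N)\leq\delta(n_1,n_2)$.
\end{enumerate}
In particular, $\delta$ is bounded by a constant depending only on $n_3,\dots,n_k$.
\end{theorem}
\begin{proof}
Write $\bw=(\bx_3,\dots,\bx_k)$ and $d=n_3\cdots n_k$. For each multiple $N'$ of $N$, composing normed multiplications gives an $N'\times N'$ matrix $L(\bw)$ that is multilinear in $\bw$ and orthogonal when $\bx_3,\dots,\bx_k$ are unit vectors. In a tuple counted by \eqref{eq:nu} we have $j_1\oplus j_2<N$, so $\lfloor j_1/N\rfloor=\lfloor j_2/N\rfloor$. It follows that $\nu(\bn)=n_1d$ in case (1), and that adding $N$ to both $n_1$ and $n_2$ always increases $\nu$ by $Nd$.

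(1) Using $\R^{n_1}\subseteq\R^{N'}\subseteq\R^{n_2}$, let $\A(\bx):=\ip{L(\bw)\bx_1}{\bx_2}$. Its critical set consists of the two manifolds $\bx_2=\pm L(\bw)\bx_1$ of global extrema. The Hessian is definite in the complementary $\bx_2$ directions, so $\A$ is Morse--Bott. Choose diagonal matrices $D_i$ with distinct diagonal entries, and put
\begin{equation}\label{eq:H}
\mathcal H(\bx):=\sum_{i\neq2}\A(\bx_1,\dots,D_i\bx_i,\dots,\bx_k).
\end{equation}
On the critical set, $\mathcal H=\pm\sum_{i\neq2}\ip{D_i\bx_i}{\bx_i}$. This is a Morse function with $2^kn_1d$ critical points. By Lemma~\ref{lem:bott}, $\mu(\bn)\leq n_1d$.

(2) Take a Morse tensor of format $\bn$ with $\NR=\mu(\bn)$. Write it as $\ip{M(\bw)\by''}{\bz''}$, scaled so that $M(\bw)$ has operator norm less than one on the product of spheres. With $\by',\bz'\in\R^N$, $\bx_1=(\by',\by'')$ and $\bx_2=(\bz',\bz'')$, define
\[
\A(\bx):=\ip{L(\bw)\by'}{\bz'}+\ip{M(\bw)\by''}{\bz''}.
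\]
At a singular vector tuple,
\[
L\by'=\lambda\bz',\quad L^\T\bz'=\lambda\by',\quad M\by''=\lambda\bz'',\quad M^\T\bz''=\lambda\by''.
\]
If $(\by',\bz')\neq\mathbf0$, then $|\lambda|=1$, which forces $(\by'',\bz'')=\mathbf0$. These points form the two manifolds $\bz'=\pm L\by'$ of global extrema. In the complementary directions $(\dot\by'',\dot\bx_2)$, the Hessian is the definite form $\mp(\|\dot\by''\|^2+\|\dot\bx_2\|^2)+2\ip{M\dot\by''}{\dot\bz''}$.

The tuples with $(\by',\bz')=\mathbf0$ are those of the given Morse tensor, and they have $|\lambda|<1$. Their Hessians acquire a direct summand with eigenvalues $-\lambda\pm1$, so they remain nondegenerate. Thus $\A$ is Morse--Bott, and perturbing it by \eqref{eq:H} gives a Morse tensor with $\NR=\mu(\bn)+Nd$.

Finally, $\delta$ is symmetric. If no multiple of $N$ lies between $n_1$ and $n_2$, then (2) reduces to the finitely many cases $n_1,n_2<N$.
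\end{proof}

\section{Typical Numbers}\label{sec:typical}
It is noted in \cite{DH-16} that the real count typically jumps by two across the hypersurface of degenerate tensors. To conclude that no value is skipped, one must exclude the simultaneous degeneration of two tuples. We do this in a setting that also covers Z-eigenvectors.

Let $E$ be a finite dimensional real vector space and $P$ a product of real projective spaces. Let $s_\A$ be an algebraic section of a Euclidean vector bundle of rank $\dim P$ over $P$, depending linearly on $\A\in E$. Assume that $\A\mapsto s_\A(\bx)$ is onto the fiber for each $\bx\in P$. A zero $\bx$ of $s_\A$ is \textit{degenerate} if the derivative $ds_\A(\bx)$ is singular. A \textit{normal functional} at such a zero is a functional
\[
\varphi(\B)=\ip{\omega}{s_\B(\bx)},\qquad\text{where }\omega\neq0\text{ and }\omega\perp\operatorname{im}ds_\A(\bx).
\]
Let $\Delta$ be the set of all $\A$ with a degenerate zero. It is the set of critical values of the proper projection to $E$ from the manifold $\{(\A,\bx)\mid s_\A(\bx)=0\}$, which has dimension $\dim E$. Hence $\Delta$ is closed and semialgebraic, of positive codimension.

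\begin{lemma}[Wall Crossing]\label{lem:wall}
Suppose that, for all $\A$ outside a semialgebraic set of codimension at least two, distinct degenerate zeros of $s_\A$ never have proportional normal functionals. Then there is a closed semialgebraic set $\Delta'$ of codimension at least two such that each $\A\in\Delta\setminus\Delta'$ has exactly one degenerate zero. Moreover, the numbers of zeros of $s_\A$ for $\A\notin\Delta$ form an arithmetic progression with difference two.
\end{lemma}
\begin{proof}
Let $\bx(\A)$ be a $C^1$ choice of a degenerate zero along a $C^1$ hypersurface contained in $\Delta$. Differentiating $s_\A(\bx(\A))=0$ shows that $s_\B(\bx)\in\operatorname{im}ds_\A(\bx)$ for each tangent vector $\B$. So the tangent hyperplane is the kernel of every normal functional at $\bx$. Since $\omega\mapsto\varphi$ is injective, $ds_\A(\bx)$ has corank one.

Semialgebraic choices exist, and they are $C^1$ outside a subset of smaller dimension. If the elements with two degenerate zeros formed a set of codimension one, two such choices would give proportional normal functionals along a hypersurface, contrary to the hypothesis. Hence, outside a closed semialgebraic set $\Delta'$ of codimension at least two, $\Delta$ is a $C^1$ hypersurface, its points have a unique degenerate zero, this zero has corank one, and the tangent space is $\ker\varphi$.

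Take two points outside $\Delta$. After a small perturbation, the segment between them misses $\Delta'$ and meets $\Delta$ transversally in finitely many points. Let $\A$ be one of these, $\bx$ its degenerate zero, and $\B$ the direction of the segment. As $\varphi(\B)\neq0$, the solutions $(\bx',t)$ of $s_{\A+t\B}(\bx')=0$ near $(\bx,0)$ form a smooth curve. The critical points of $t$ on this curve are degenerate zeros, so $(\bx,0)$ is the only one. Thus $t$ is strictly monotone on each of the two branches leaving $(\bx,0)$, and each branch contributes one zero on exactly one side of $t=0$. All other zeros of $s_\A$ are nondegenerate and persist. The count therefore changes by $0$ or $\pm2$ at each crossing.
\end{proof}

\subsection{Singular Vector Tuples}
Modes of dimension one do not affect $\NR$, and a matrix format has a single typical number. The remaining formats behave as follows.

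\begin{theorem}[No Gaps]\label{thm:gaps}
Let $k\geq3$ and $n_1,\dots,n_k\geq2$. The typical numbers for $\bn$ are
\[
\mu(\bn),\ \mu(\bn)+2,\ \dots,\ M(\bn),
\]
where $M(\bn)$ denotes the largest one. Moreover, $M(\bn)>\mu(\bn)$.
\end{theorem}
\begin{proof}
The typical numbers are bounded by the complex count of \cite{FO-14}. Let $E$ be the tensor space and $P=\Sp/\{\pm1\}^k$. Let $s_\A$ be the Riemannian gradient of $\A$, viewed as a section of the tangent bundle of $P$ twisted by a line bundle. At a zero $\bx$, the Hessian acts on tangent vectors $\bv=(\bv_1,\dots,\bv_k)$ by
\[
(H\bv)_i=-\lambda\bv_i+\sum_{j\neq i}A_{ij}\bv_j.
\]
Here $A_{ij}=A_{ji}^\T$ represents the bilinear form on $\bx_i^\perp\times\bx_j^\perp$ obtained by fixing the other arguments of $\A$ at $\bx$. Among the tensors having the zero $\bx$, the number $\lambda$ and the matrices $A_{ij}$ with $i<j$ vary independently. In particular $\det H$ is not identically zero, so the degenerate pairs $(\A,\bx)$ form a set of dimension at most $\dim E-1$.

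For $\mathbf0\neq\bv\in\ker H$, let $I:=\{i\mid\bv_i\neq\mathbf0\}$. We first show that the tensors for which $|I|\leq2$ occurs form a set of codimension at least two.

If $I=\{i\}$, then $\lambda=0$ and $A_{ji}\bv_i=\mathbf0$ for all $j\neq i$. Replacing $\bx_i$ by any unit vector in the span of $\bx_i$ and $\bv_i$ gives another singular vector tuple. So $\A$ has a curve of degenerate zeros, and such tensors form a set of dimension at most $\dim E-2$.

If $I=\{i,j\}$, then $A_{ij}\bv_j=\lambda\bv_i$ and $A_{ij}^\T\bv_i=\lambda\bv_j$. For fixed $\bx$, each of the following cases imposes two independent conditions. If $\lambda=0$, then $A_{ij}$ is also rank deficient. If $\lambda\neq0$, then $|\lambda|$ is a singular value of $A_{ij}$, which is one condition. Either this singular value is multiple, which is a second condition, or it determines $\bv$ up to scale. In the latter case, $A_{li}\bv_i+A_{lj}\bv_j=\mathbf0$ for a third index $l$ is a second condition. Hence these pairs $(\A,\bx)$ form a set of dimension at most $\dim E-2$.

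Now let $|I|\geq3$. The normal functional belonging to $\bv$ is the inner product with
\[
\mathcal T:=\sum_{i\in I}\bx_1\otimes\dots\otimes\bv_i\otimes\dots\otimes\bx_k.
\]
The set $I$ consists of the modes in which $\mathcal T$ has rank two. Contract $\mathcal T$ with a vector $\bz$ in a mode $i\in I$. For two other indices $j,l\in I$, contracting the remaining modes with the components of $\bx$ leaves the matrix
\[
\ip{\bz}{\bv_i}\,\bx_j\otimes\bx_l+\ip{\bz}{\bx_i}\,(\bv_j\otimes\bx_l+\bx_j\otimes\bv_l),
\]
which has rank two unless $\bz\perp\bx_i$. So the decomposable contractions of $\mathcal T$ in mode $i$ are exactly the multiples of $\bigotimes_{j\neq i}\bx_j$. Using two values of $i$, we see that the line spanned by $\mathcal T$ determines $\bx\in P$. Lemma~\ref{lem:wall} now gives the first assertion.

For the second, let $\A$ have the entries
\[
a_{0000\dots0}=a_{1110\dots0}=1,\qquad a_{1100\dots0}=a_{1010\dots0}=a_{0110\dots0}=\tfrac12,
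\]
where all indices after the third are zero, and no other nonzero entries. At $\bx=(\be_0,\dots,\be_0)$, the kernel of the Hessian is spanned by $(\be_1,\be_1,\be_1,\mathbf0,\dots,\mathbf0)$. Along the corresponding geodesic, the value of $\A$ is
\[
\cos^3t+\tfrac32\sin^2t\cos t+\sin^3t=1+t^3+O(t^4).
\]
Thus $\bx$ is a fold point. Since $\B\mapsto s_\B(\bx)$ is onto, there is a smooth hypersurface through $\A$ across which two tuples near $\bx$ are created. At a point of this hypersurface outside $\Delta'$, all other tuples are nondegenerate, so $\NR$ changes by two.
\end{proof}

For example, the typical numbers for $2\times2\times2$ tensors are $4$ and $6$. The orthogonally decomposable tensor $\sum_{j\in[n]}\be_j^{\otimes3}$ has $4^{|J|-1}$ tuples with $\lambda\neq0$ and support $J$, for each nonempty $J\subseteq[n]$. These $(5^n-1)/4$ tuples are nondegenerate \cite[Proposition~6.5]{HL-18}, so they persist under perturbation. With Theorems~\ref{thm:sharp} and \ref{thm:gaps}, this shows that each of $7,9,\dots,31$ is typical for $3\times3\times3$ tensors.

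\subsection{Z-Eigenvectors}
A \textit{Z-eigenvector} of $\A\in\otimes^k\R^n$ is a unit vector $\bx$ such that
\[
s_\A(\bx):=\A\bx^{k-1}-\ip{\A}{\bx^{\otimes k}}\bx=\mathbf0,
\]
where $\A\bx^{k-1}$ is the contraction of $\A$ with $\bx$ in the last $k-1$ modes. We count Z-eigenvectors up to sign, and define typical numbers as before.

\begin{theorem}[Typical Numbers of Z-Eigenvectors]\label{thm:z}
Let $k\geq3$, $n\geq2$ and $e:=\frac{(k-1)^n-1}{k-2}$.
\begin{enumerate}
\item For symmetric tensors, the typical numbers are $n,n+2,\dots,e$ if $k$ is even, and $1,3,\dots,e$ if $k$ is odd.
\item For all tensors in $\otimes^k\R^n$, they are the integers $t$ with $0\leq t\leq e$ and $t\equiv e\pmod2$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both spaces, $\A\mapsto s_\A(\bx)$ is onto $\bx^\perp$. A normal functional is given by $\omega\otimes\bx^{\otimes(k-1)}$ with $\mathbf0\neq\omega\perp\bx$, or in the symmetric case by the form $\ip{\omega}{\cdot}\ip{\bx}{\cdot}^{k-1}$. As $k\geq3$, its span determines $\pm\bx$. So Lemma~\ref{lem:wall} applies, and it remains to find the ends of the progression.

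A generic tensor in either space has $e$ complex eigenvectors up to scale \cite{CS-13}. By \cite[Proposition~1]{K-18}, some symmetric tensor has $e$ real ones, all nondegenerate. Hence the largest typical number is $e$ in both cases.

If $k$ is odd, the form $\|\bx\|^{k-1}\ip{\be_0}{\bx}$ has one Z-eigenvector, which is nondegenerate. Both progressions therefore start at $1$. If $k$ is even, a generic symmetric tensor defines a Morse function on $\R P^{n-1}$, which has at least $n$ critical points. The form $\|\bx\|^{k-2}\ip{D\bx}{\bx}$, with $D$ symmetric and of simple spectrum, has exactly $n$, all nondegenerate. Without symmetry, take $\A\bx^{k-1}=\|\bx\|^{k-2}B\bx$, where the real matrix $B$ has simple eigenvalues, at most one of them real. This gives $0$ or $1$ nondegenerate Z-eigenvectors and no others, so the progression starts there.
\end{proof}

\section{Conclusions}\label{sec:final}
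The generic nondegeneracy proved in \cite{HL-18,H-21} has a global consequence: a generic real tensor has at least $\nu(\bn)$ singular vector tuples. Equivalently, a tensor with fewer has a degenerate one. The bound is exact in every order when at most two dimensions exceed $9$, and a Morse tensor attaining it has no local maximizer other than the global one (unless all $n_i=1$).

We have not decided whether $\mu(\bn)=\nu(\bn)$ in all formats, and we have not determined $M(\bn)$ here. The first cubical format not covered is $10\times10\times10$, where $\nu=76$. Our construction cannot simply be continued, because Proposition~\ref{prop:flag} with $a=10$ and $b=16$ would require a normed multiplication $\R^{10}\times\R^{16}\to\R^{16}$, while $\rho(16)=9$. This obstructs the method, but not necessarily the equality. In particular, we do not know whether some Morse tensor of format $16\times16\times16$ has only $256$ singular vector triples, or whether $\mu(n,n,n)$ grows polynomially in $n$.

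\end{document}
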